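\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\convd}{\stackrel{\mathcal D}{\to}}
\newcommand{\tM}{\widetilde M}
\newcommand{\bPhi}{\overline\Phi}

\title{All limit laws for maxima of gamma arrays and Dirichlet vectors\\ with unequal shape parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum of a row of independent gamma variables with unit scale and arbitrary shape parameters, and the largest coordinate of the associated Dirichlet vector. For gamma arrays we find all non-degenerate limits under linear normalisation, with necessary and sufficient conditions for convergence. They form three families, which contain every Fr\'echet law and no Weibull law. Dirichlet vectors add exactly four more families. The non-degenerate limits on $(0,\infty)$ under power normalisation are also determined.

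The two models are linked by a bound on the Kolmogorov distance between their maxima, valid for all parameter values. Its order is exact for $n$ equal shapes $\alpha_n$ with $n\alpha_n\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linearly normalised maximum of i.i.d.\ variables can converge to only three non-degenerate types: Fr\'echet, Weibull, and the Gumbel law
\[
G(x)=\exp(-e^{-x});
\]
see \citet{resnick}. For triangular arrays there is no such restriction, since every distribution function $F$ is the law of the maximum of $n$ independent variables with law $F^{1/n}$. The question is therefore which limits a given parametric model can produce.

\citet{ach} obtained Gumbel limits for arrays whose entries are standardised sums. \citet{bdm} treated $n$ i.i.d.\ Gamma$(\alpha_n,1)$ variables. Their Theorems 2.1--2.5 give a Gumbel limit in five ranges of $\alpha_n$ with $n\alpha_n\to\infty$. They also found a non-Gumbel limit when $n\alpha_n$ has a finite positive limit, and a uniform limit under a power transformation when $n\alpha_n\to0$. They then carried these results over to Dirichlet$(\alpha_n,\dots,\alpha_n;\beta_n)$ vectors. For a fixed shape, \citet{glu} improved the norming constants. The largest Poisson--Dirichlet coordinate is closely related; see \citet{kingman}, and \citet{griffiths} and \citet{handa} for its Gumbel limit.

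For independent variables with unequal laws, there is Mejzler's theory for a single sequence \citep[Section 5.6]{dhf}. \citet{eks} studied non-identically distributed Gaussian arrays by attaching a measure on the parameter space to each row, a device that we also use. They also gave an example in which the limit is an infinite product of normal distribution functions. We know of no classification for gamma arrays or Dirichlet vectors with unequal shapes.

Here the $n$-th row has any finite length $k_n\ge1$ and any shapes
\[
\alpha_{1n}\ge\alpha_{2n}\ge\dots\ge\alpha_{k_nn}>0,
\]
and we put $\alpha_{in}=0$ for $i>k_n$. Let $\beta_n\ge0$. Take independent $Y_{in}\sim$ Gamma$(\alpha_{in},1)$ and $Z_n\sim$ Gamma$(\beta_n,1)$, where shape $0$ means the constant $0$. Put
\[
A_n=\sum_i\alpha_{in},\qquad T_n=A_n+\beta_n,\qquad S_n=\sum_iY_{in}+Z_n,\qquad X_{in}=Y_{in}/S_n .
\]
The vector $(X_{in})_{i\le k_n}$ is Dirichlet$(\alpha_{1n},\dots,\alpha_{k_nn};\beta_n)$. It is independent of $S_n$, which is Gamma$(T_n,1)$. We study
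\[
M_n=\max_iY_{in},\qquad \tM_n=\max_iX_{in}.
\]
A \emph{linear limit} of a sequence $W_n$ is a non-degenerate weak limit of $(W_n-d_n)/c_n$ with $c_n>0$. If $W_n>0$, a \emph{power limit} is a non-degenerate weak limit of $(W_n/d_n)^{s_n}$, with $d_n,s_n>0$, that is concentrated on $(0,\infty)$. Both are listed up to type, that is, up to $x\mapsto cx+d$ and $x\mapsto cx^s$ respectively, with $c,s>0$.

Section~\ref{sec:gamma} deals with $M_n$. Theorem~\ref{thm:main} lists all linear limits and gives necessary and sufficient conditions for convergence. Corollary~\ref{cor:gumbel} is an exact criterion for the Gumbel law. For equal shapes it covers all five ranges of \citet{bdm} with one normalisation. For arrays with $A_n\to\infty$, Theorem~\ref{thm:threshold} shows how the set of limits grows with $\limsup\alpha_{1n}/\log A_n$, with a transition at the value $1$.

Section~\ref{sec:dir} deals with $\tM_n$. Theorem~\ref{thm:compare} shows that, for all parameters,
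\[
\sup_x\big|P[T_n\tM_n\le x]-P[M_n\le x]\big|\le C\,\frac{EM_n}{T_n}\,\log\frac{eA_n}{EM_n},
\]
with an absolute constant $C$. This replaces the argument by Slutsky's theorem in \citet{bdm}, and it needs no limit law. Proposition~\ref{prop:sharp} shows that the order is exact for $n$ equal shapes $\alpha_n$ with $n\alpha_n\to\infty$. Theorem~\ref{thm:dirmain} lists all linear and power limits of $\tM_n$.

\section{Gamma arrays with unequal shapes}\label{sec:gamma}

Write $f_a$, $P_a$ and $Q_a=1-P_a$ for the density, distribution function and tail of Gamma$(a,1)$. Write $\Phi$ and $\bPhi=1-\Phi$ for the standard normal distribution function and tail, and $U$ for a Uniform$(0,1)$ variable. Let $F_n$ be the distribution function of $M_n$, and set
\[
\Lambda_n(x)=\sum_iQ_{\alpha_{in}}(x),\qquad J(x)=\int_x^\infty\frac{e^{-u}}u\,du,\qquad q_a(x)=\frac{x^ae^{-x}}{\Gamma(a)(x-a)}\quad(x>a).
\]
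For a measure $\nu$ on $[0,\infty)$, let $\hat\nu(x)=\int e^{-tx}\nu(dt)$. We use the convergence of types theorem \citep[Proposition 0.2]{resnick} freely.

Three families of distribution functions will appear. Each is right-continuous and vanishes to the left of the stated range.
\begin{itemize}
\item[(G1)] $F_{\mathbf a,\theta}(x)=e^{-\theta J(x)}\prod_{i\ge1}P_{a_i}(x)$ for $x>0$. Here $a_1\ge a_2\ge\dots\ge0$, $\theta\ge0$ and $0<\theta+\sum a_i<\infty$.
\item[(G2)] $\Phi_{\mathbf m,\ell}(x)=\prod_{i\ge1}\Phi(x+m_i)$ for $x>\ell$. Here $0=m_1\le m_2\le\dots\le\infty$, $\ell\in[-\infty,\infty)$, and $\sum\bPhi(x+m_i)<\infty$ for $x>\ell$.
\item[(G3)] $G_{\nu,\ell}(x)=\exp(-\hat\nu(x))$ for $x>\ell$. Here $\ell\in[-\infty,\infty)$, and $\nu$ is a non-zero measure on $(0,\infty)$ with $\hat\nu(x)<\infty$ for $x>\ell$.
\end{itemize}
The laws in (G2) and (G3) may have an atom at $\ell$. The choice $\nu=\delta_1$, $\ell=-\infty$ gives $G$. The choice $\nu(dt)=t^{s-1}dt/\Gamma(s)$, $\ell=0$ gives the Fr\'echet law $\exp(-x^{-s})$. All these laws are unbounded above, so none is of Weibull type.

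We need some elementary estimates that hold for every shape.

\begin{lemma}\label{lem:tails}
Let $a,x>0$ and let $Y$ be Gamma$(a,1)$. Then
\begin{gather}
xf_a(x)=E[Y-a;\,Y>x]=E[a-Y;\,Y\le x]\le aP_a(x),\label{eq:stein}\\
P_a(x)\le e^{-aJ(x)}.\label{eq:jump}
\end{gather}
If $x>a$ and $y\ge0$, then
\begin{gather}
Q_a(x+y)\le Q_a(x)\,e^{-(1-a/x)y},\qquad Q_a(x)\le e^{-(x-a)^2/(2x)},\label{eq:decay}\\
Q_a(x)\le q_a(x)\le Q_a(x)\Big(1+\frac{x}{(x-a)^2}\Big).\label{eq:mills}
\end{gather}
\end{lemma}

\begin{proof}
The identity $(xf_a)'=(a-x)f_a$ gives \eqref{eq:stein}. The variable $Y$ is the sum of the points of a Poisson process with intensity $au^{-1}e^{-u}du$. On $\{Y\le x\}$ there is no point above $x$, which gives \eqref{eq:jump}.

By \eqref{eq:stein}, $f_a(u)/Q_a(u)\ge(u-a)/u$ for $u>a$. Integrating this over $[x,x+y]$ and over $[a,x]$ gives \eqref{eq:decay}. Finally, $xf_a(x)=(x-a)Q_a(x)+\int_0^\infty Q_a(x+y)\,dy$, and the integral is at most $Q_a(x)x/(x-a)$. Divide by $x-a$ to get \eqref{eq:mills}.
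\end{proof}

In particular, for $x>0$,
\begin{equation}\label{eq:basic}
F_n(x)\le e^{-A_nJ(x)},\qquad F_n(x)\le e^{-\Lambda_n(x)},\qquad xF_n'(x)\le A_nF_n(x).
\end{equation}

We start with the case in which every single variable is negligible at the level of the maximum. This is expressed by
\begin{equation}\label{eq:negl}
d_n>\alpha_{1n}\ \text{for large } n,\qquad \frac{d_n-\alpha_{1n}}{\sqrt{d_n}}\to\infty,\qquad \frac{c_n}{\sqrt{d_n}}\to0 .
\end{equation}
To the $n$-th row we attach the measure
\[
\nu_n=\sum_{i\le k_n}q_{\alpha_{in}}(d_n)\,\delta_{c_n(1-\alpha_{in}/d_n)} .
\]

\begin{theorem}\label{thm:poisson}
Under \eqref{eq:negl}, for every real $x$,
\[
F_n(c_nx+d_n)-\exp(-\hat\nu_n(x))\to0 .
\]
If $(M_n-d_n)/c_n$ has a non-degenerate limit, then that limit belongs to \textup{(G3)}.
\end{theorem}

\begin{proof}
Put $y=c_nx$ and $u_n=d_n+y$. By \eqref{eq:negl}, $d_n\to\infty$ and $(u_n-\alpha_{1n})/\sqrt{u_n}\to\infty$. So $\max_iQ_{\alpha_{in}}(u_n)\to0$ by \eqref{eq:decay}, and \eqref{eq:mills} gives
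\begin{equation}\label{eq:sumq}
-\log F_n(u_n)\sim\Lambda_n(u_n)\sim\sum_{i\le k_n}q_{\alpha_{in}}(u_n).
\end{equation}
For $0<a\le\alpha_{1n}$,
\[
\frac{q_a(d_n+y)}{q_a(d_n)}=e^{-(1-a/d_n)y}\cdot\exp\Big\{a\Big(\log\Big(1+\frac y{d_n}\Big)-\frac y{d_n}\Big)\Big\}\cdot\Big(1+\frac y{d_n-a}\Big)^{-1}.
\]
Since $y=o(\sqrt{d_n})$, the last two factors tend to $1$ uniformly in $a$. Thus $-\log F_n(u_n)\sim\hat\nu_n(x)$, which gives the first claim.

Now let $F$ be a non-degenerate limit, with left endpoint $\ell$. For a continuity point $x_0>\ell$, the measures $e^{-tx_0}\nu_n(dt)$ have bounded mass. So along a subsequence $\nu_n$ converges vaguely on $[0,\infty)$ to some $\nu$. For $x>x_0$ the function $e^{-t(x-x_0)}$ vanishes as $t\to\infty$, and hence $\hat\nu_n(x)\to\hat\nu(x)<\infty$. Letting $x_0\downarrow\ell$, we get $F=\exp(-\hat\nu)$ on $(\ell,\infty)$. As $F(\infty)=1$, $\nu$ has no atom at $0$. As $F$ is non-degenerate, $\nu\ne0$.
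\end{proof}

In the next case the variables with the largest shapes remain visible in the limit, and the others can only impose a lower cut-off. Define
\[
m_{in}=\frac{\alpha_{1n}-\alpha_{in}}{\sqrt{\alpha_{1n}}},\qquad v_n(x)=\alpha_{1n}+x\sqrt{\alpha_{1n}} .
\]

\begin{theorem}\label{thm:gauss}
Let $\alpha_{1n}\to\infty$ and $m_{in}\to m_i\in[0,\infty]$ for each $i$. Suppose that, for some $\ell\in[-\infty,\infty)$, the sequence $\Lambda_n(v_n(x))$ is bounded for each $x>\ell$ and tends to $\infty$ for each $x<\ell$. Then $\Phi_{\mathbf m,\ell}$ belongs to \textup{(G2)}, and
\[
\frac{M_n-\alpha_{1n}}{\sqrt{\alpha_{1n}}}\convd\Phi_{\mathbf m,\ell}.
\]
\end{theorem}

\begin{proof}
For $x<\ell$, \eqref{eq:basic} gives $F_n(v_n(x))\to0$. For each $i$ and $x$ we have $Q_{\alpha_{in}}(v_n(x))\to\bPhi(x+m_i)$. This follows from the central limit theorem if $m_i<\infty$, and from Chebyshev's inequality otherwise. By Fatou's lemma, $\sum\bPhi(x+m_i)<\infty$ for $x>\ell$. In particular $m_i\to\infty$.

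Fix $\ell<y<x$, and take $K$ with $y+m_K>0$. By \eqref{eq:decay}, for large $n$,
\[
\sum_{i\ge K}Q_{\alpha_{in}}(v_n(x))\le\Lambda_n(v_n(y))\exp\Big\{-(x-y)(y+m_{Kn})\frac{\alpha_{1n}}{v_n(y)}\Big\}.
\]
The right side tends to $0$ as $n\to\infty$ and then $K\to\infty$. Hence $F_n(v_n(x))\to\prod_i\Phi(x+m_i)$.
\end{proof}

We turn to bounded total shape. With all $a_i=0$, the next result gives the limit in Theorem 2.6 of \citet{bdm}.

\begin{theorem}\label{thm:finite}
Let $A_n\to A\in(0,\infty)$ and $\alpha_{in}\to a_i$ for each $i$, and put $\theta=A-\sum a_i$. Then $M_n\convd F_{\mathbf a,\theta}$, and this limit is continuous.
\end{theorem}

\begin{proof}
Fix $x>0$. As $a\to0$, $-\log P_a(x)\sim Q_a(x)\sim aJ(x)$. Since $\alpha_{in}\le A_n/K$ for $i>K$,
\[
-\sum_{i>K}\log P_{\alpha_{in}}(x)=(1+\varepsilon_{K,n})\,J(x)\Big(A_n-\sum_{i\le K}\alpha_{in}\Big),
\]
where $\sup_n|\varepsilon_{K,n}|\to0$ as $K\to\infty$. Let $n\to\infty$ and then $K\to\infty$ to get $F_n(x)\to F_{\mathbf a,\theta}(x)$. The limit is proper because $EM_n\le A_n$. By \eqref{eq:basic} it is continuous and has no mass at $0$.
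\end{proof}

When $A_n\to0$, linear limits are excluded by the following lemma, which is needed again in Section~\ref{sec:dir}.

\begin{lemma}\label{lem:spread}
If $W_n>0$ and $\sup_{y>0}P[y\le W_n\le2y]\to0$, then no subsequence of $W_n$ has a linear limit.
\end{lemma}

\begin{proof}
Suppose $(W_n-d_n)/c_n$ has a non-degenerate limit along a subsequence. We may assume $d_n/c_n\to\delta$, and $\delta>-\infty$ since $W_n>0$. If $\delta=\infty$, then $W_n/d_n\to1$ in probability, contrary to the hypothesis. Otherwise $W_n/c_n$ has a non-degenerate limit on $[0,\infty)$ that gives no mass to any interval $(y,2y)$. This is impossible.
\end{proof}

\begin{theorem}\label{thm:zero}
If $A_n\to0$, then $M_n^{A_n}\convd U$, and no subsequence of $M_n$ has a linear limit.
\end{theorem}

\begin{proof}
We have $\Gamma(a+1)P_a(x)=x^a\int_0^1av^{a-1}e^{-xv}dv$. By Jensen's inequality the integral lies in $[e^{-ax},1]$. So for $0<y<1$,
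\[
ye^{-A_n}\le F_n(y^{1/A_n})\prod_i\Gamma(1+\alpha_{in})\le y ,
\]
and the product is $e^{O(A_n)}$. This proves the convergence. By \eqref{eq:basic}, $P[y\le M_n\le2y]\le A_n\log2$ for all $y>0$, so Lemma~\ref{lem:spread} applies.
\end{proof}

The main result of this section says that these cases are exhaustive. Subsequences enter its statement because the families overlap. For example, $F_{\mathbf 0,\theta}$ also lies in (G3).

\begin{theorem}\label{thm:main}
Let $F$ be a non-degenerate distribution function. Then $(M_n-d_n)/c_n\convd F$ if and only if every subsequence has a further subsequence along which one of the following holds.
\begin{itemize}
\item[\textup{(i)}] The hypotheses of Theorem~\ref{thm:finite} hold, $c_n\to c\in(0,\infty)$, $d_n\to d\in\mathbb R$, and $F(x)=F_{\mathbf a,\theta}(cx+d)$.
\item[\textup{(ii)}] The hypotheses of Theorem~\ref{thm:gauss} hold, $c_n/\sqrt{\alpha_{1n}}\to c\in(0,\infty)$, $(d_n-\alpha_{1n})/\sqrt{\alpha_{1n}}\to d\in\mathbb R$, and $F(x)=\Phi_{\mathbf m,\ell}(cx+d)$.
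\item[\textup{(iii)}] Condition \eqref{eq:negl} holds, and $\exp(-\hat\nu_n(x))\to F(x)$ at all continuity points of $F$.
\end{itemize}
Up to type, the linear limits of $M_n$ over all arrays are exactly the laws in \textup{(G1)}, \textup{(G2)} and \textup{(G3)}.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:poisson}--\ref{thm:finite}.

\emph{Necessity.} Pass to a subsequence with $A_n\to A\in[0,\infty]$. Theorem~\ref{thm:zero} rules out $A=0$. If $A<\infty$, a diagonal argument makes every $\alpha_{in}$ converge, and (i) follows by convergence of types.

Let $A=\infty$. If $F_n(u_n)$ is bounded away from $0$ for some sequence $u_n$, then
\begin{equation}\label{eq:level}
u_n\to\infty,\qquad\Lambda_n(u_n)=O(1),\qquad z_n:=\frac{u_n-\alpha_{1n}}{\sqrt{u_n}}\ \text{ is bounded below}.
\end{equation}
The first two claims follow from \eqref{eq:basic}. For the third, $z_n\le-K$ implies $F_n(u_n)\le P_{u_n+K\sqrt{u_n}}(u_n)$, and the right side tends to $\Phi(-K)$.

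Choose continuity points $x_0<x_1$ with $0<F(x_0)\le F(x_1)<1$, and take $u_n=c_nx_0+d_n$. By \eqref{eq:level} we may assume $z_n\to z\in(-\infty,\infty]$.

Suppose $z<\infty$. Then $\alpha_{1n}\to\infty$ and $u_n=v_n(z+o(1))$. Pass to a subsequence along which every $m_{in}$ converges in $[0,\infty]$, and so does $\Lambda_n(v_n(x))$ for every rational $x$. Let $\ell$ be the infimum of the rationals at which the latter limit is finite. Then $\ell\le z$, and by monotonicity the hypotheses of Theorem~\ref{thm:gauss} hold. Convergence of types gives (ii).

Suppose $z=\infty$. By \eqref{eq:decay},
\[
1-F_n(c_nx_1+d_n)\le\Lambda_n(u_n)\exp\{-(x_1-x_0)c_nz_n/\sqrt{u_n}\}.
\]
The left side has a positive limit, so $c_n=O(\sqrt{u_n}/z_n)=o(\sqrt{u_n})$. Hence $d_n=u_n+o(\sqrt{u_n})$ and \eqref{eq:negl} holds. Theorem~\ref{thm:poisson} gives (iii), and shows that $F$ lies in (G3).

\emph{Every listed law occurs.} For (G1), use the shapes $a_1,\dots,a_n$ and $n$ copies of $\theta/n$, omitting zeros.

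For the other two families, let $\mathcal C$ be the set of weak limits of $(M_n-d_n)/c_n$ over arrays with
\begin{equation}\label{eq:kappaone}
A_n\to\infty,\qquad\limsup\frac{\alpha_{1n}}{\log A_n}\le1 .
\end{equation}
This set is invariant under increasing affine maps. By a diagonal argument it is closed under weak convergence.

Given real $m_1,\dots,m_k$, take the shapes $n-m_i\sqrt n$ together with $\lfloor\exp(n-n^{2/3})\rfloor$ shapes equal to $1$. Then \eqref{eq:kappaone} holds. The maximum of the exponential variables is $n-n^{2/3}+O_P(1)$, so $(M_n-n)/\sqrt n$ has the limit $\prod_{i\le k}\Phi(x+m_i)$. Thus $\mathcal C$ contains all such finite products. As $r\to\infty$, the factor $\Phi(x-\ell+\sqrt{2\log r})^r$ tends to $0$ for $x<\ell$ and to $1$ for $x>\ell$. Including this factor when $\ell$ is finite, and letting $r\to\infty$ and then $k\to\infty$, shows that $\mathcal C$ contains (G2).

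Next let $t_j,w_j>0$ for $j\le k$, and put $r_j=\lceil w_j/\bPhi(st_j)\rceil$. As $s\to\infty$,
\[
\prod_{j\le k}\Phi(st_j+x/s)^{r_j}\to\exp\Big(-\sum_{j\le k}w_je^{-t_jx}\Big).
\]
So $G_{\nu,-\infty}\in\mathcal C$ for finitely supported $\nu$. Adding $e^{s\ell}\delta_s$ to $\nu$ and letting $s\to\infty$ gives $G_{\nu,\ell}\in\mathcal C$. A general $\nu$ is handled by restricting it to $[1/r,r]$, discretising, and letting $r\to\infty$. So $\mathcal C$ contains (G3).
\end{proof}

For the Gumbel law the conditions can be stated without subsequences or unknown norming constants. The function $\sum_{i\le k_n}q_{\alpha_{in}}$ decreases strictly from $\infty$ to $0$ on $(\alpha_{1n},\infty)$. Let $b_n$ be the point where it equals $1$, and put
\[
p_{in}=q_{\alpha_{in}}(b_n),\qquad t_{in}=1-\frac{\alpha_{in}}{b_n},\qquad\tau_n=\sum_{i\le k_n}p_{in}t_{in}.
\]

\begin{corollary}\label{cor:gumbel}
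The law $G$ is a linear limit of $M_n$ if and only if
\begin{equation}\label{eq:gumbel}
\frac{b_n-\alpha_{1n}}{\sqrt{b_n}}\to\infty\qquad\text{and}\qquad\sum_{i\le k_n}p_{in}\exp\Big\{x\Big(\frac{t_{in}}{\tau_n}-1\Big)\Big\}\to1\quad\text{for all }x>0.
\end{equation}
In that case $\tau_n(M_n-b_n)\convd G$.
\end{corollary}

\begin{proof}
Assume \eqref{eq:gumbel}, and take $d_n=b_n$ and $c_n=1/\tau_n$. Since $\tau_n\ge t_{1n}$, condition \eqref{eq:negl} holds. The measure $\nu_n$ is the law of a variable $R_n\ge0$ with mean $1$. By \eqref{eq:gumbel}, $E[e^{R_n-1}-R_n]\to0$, so $R_n\to1$ in probability. Hence $\hat\nu_n(x)\to e^{-x}$, by bounded convergence for $x\ge0$ and by \eqref{eq:gumbel} for $x<0$. Theorem~\ref{thm:poisson} gives the limit $G$.

Conversely, let $(M_n-d_n)/c_n\convd G$. Laws in (G1) are bounded below. Laws in (G2) have tail $O(\bPhi(x))$, because log-concavity gives $\bPhi(x+m)/\bPhi(x_0+m)\le\bPhi(x)/\bPhi(x_0)$ for $m\ge0$ and $x>x_0$. So $G$ is of neither type, and Theorem~\ref{thm:main} shows that \eqref{eq:negl} holds along the whole sequence.

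By \eqref{eq:sumq}, $\sum_iq_{\alpha_{in}}(c_nx+d_n)\to e^{-x}$. Hence $b_n=d_n+o(c_n)$, and we may take $d_n=b_n$. This gives the first half of \eqref{eq:gumbel}. Now $\nu_n$ is a probability measure with mean $c_n\tau_n$, and $\hat\nu_n(x)\to e^{-x}$ for all real $x$. Jensen's inequality at $x=\pm1$ gives $c_n\tau_n\to1$. So we may take $c_n=1/\tau_n$, and Theorem~\ref{thm:poisson} at $-x$ gives the second half.
\end{proof}

As an illustration, take $n$ equal shapes $\alpha_n$ with $n\alpha_n\to\infty$. The second half of \eqref{eq:gumbel} is then trivial. By \eqref{eq:mills}, $Q_{\alpha_n}(b_n)\le1/n$, so $F_n(b_n)\ge(1-1/n)^n$ and $b_n\to\infty$ by \eqref{eq:level}. If $(b_n-\alpha_n)/\sqrt{b_n}$ were bounded along a subsequence, the central limit theorem would keep $Q_{\alpha_n}(b_n)$ away from $0$. So \eqref{eq:gumbel} holds, and
\begin{equation}\label{eq:iid}
\Big(1-\frac{\alpha_n}{b_n}\Big)(M_n-b_n)\convd G,\qquad\text{where }\ nb_n^{\alpha_n}e^{-b_n}=\Gamma(\alpha_n)(b_n-\alpha_n),\quad b_n>\alpha_n .
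\end{equation}

With unequal shapes, the size of $\alpha_{1n}/\log A_n$ decides how far the limit can be from $G$.

\begin{theorem}\label{thm:threshold}
Fix $\kappa\ge0$, and consider all arrays with $A_n\to\infty$ and $\limsup\alpha_{1n}/\log A_n\le\kappa$. Up to type, their linear limits are exactly
\begin{itemize}
\item[\textup{(a)}] the laws $G_{\nu,-\infty}$ with $\nu$ a finite non-zero measure on $[1-\kappa,1]$, if $\kappa<1$;
\item[\textup{(b)}] all laws in \textup{(G2)} and \textup{(G3)}, if $\kappa\ge1$.
\end{itemize}
In particular, $G$ is the only limit if and only if $\kappa=0$.
\end{theorem}

\begin{proof}
Part (b) was shown in the proof of Theorem~\ref{thm:main}.

Let $\kappa<1$, and take for $d_n$ the median of $M_n$. By \eqref{eq:basic}, $A_nJ(d_n)\le\log2$, so $d_n\ge(1-o(1))\log A_n$. Thus \eqref{eq:negl} holds with $c_n=1$, and $\nu_n$ is carried by $[1-\kappa-o(1),1]$. By Theorem~\ref{thm:poisson} at $x=0$, its mass tends to $\log2$. Along a subsequence $\nu_n$ converges weakly to some $\nu$ on $[1-\kappa,1]$, and then $M_n-d_n\convd G_{\nu,-\infty}$. Every linear limit is therefore of this type.

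Conversely, let $\nu=\sum_{j\le k}w_j\delta_{t_j}$ with $t_j\in[1-\kappa,1]$. Take $\lceil w_j/q_{a_{jn}}(n)\rceil$ copies of the shape $a_{jn}=(1-t_j)n+1$ for each $j$, and $\lfloor e^n/n\rfloor$ shapes equal to $1$. Then $\alpha_{1n}\le\kappa n+1$ and $\log A_n\ge(1-o(1))n$. With $c_n=1$ and $d_n=n$ we have $\nu_n\to\nu$, so $M_n-n\convd G_{\nu,-\infty}$. A diagonal argument gives general $\nu$.
\end{proof}

The power limits of $W_n$ are the exponentials of the linear limits of $\log W_n$. We use the following observation.
\begin{equation}\label{eq:delta}
\text{If $W_n/e_n\to1$ in probability, then $W_n$ and $\log W_n$ have the same linear limits.}
\end{equation}
Here $e_n>0$ are constants. Indeed, a non-degenerate limit forces $c_n/e_n\to0$ and $d_n/e_n\to1$ in the case of $W_n$, and $c_n\to0$ in the case of $\log W_n$. The delta method then applies.

\begin{corollary}\label{cor:power}
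Up to type, the power limits of $M_n$ over all arrays are exactly the law of $U$, the laws in \textup{(G1)}, and the laws of $e^V$ where $V$ has a law in \textup{(G2)} or \textup{(G3)}.
\end{corollary}

\begin{proof}
Pass to a subsequence along which $A_n$ converges in $[0,\infty]$. Theorems~\ref{thm:finite} and~\ref{thm:zero} settle the case of a finite limit. Let $A_n\to\infty$, and let $e_n$ be the median of $M_n$. By \eqref{eq:delta} and the proof of Theorem~\ref{thm:main}, it is enough to show that $M_n/e_n\to1$ in probability.

Fix $\delta>0$. If $F_n(u_n)$ is bounded away from $0$, then \eqref{eq:level} and \eqref{eq:decay} give
\[
\Lambda_n((1+2\delta)u_n)\le\Lambda_n(u_n)\exp\Big\{-\delta u_n\Big(1-\frac{\alpha_{1n}}{(1+\delta)u_n}\Big)\Big\}\to0 .
\]
With $u_n=e_n$ this gives $F_n((1+2\delta)e_n)\to1$. It also gives $F_n(e_n/(1+2\delta))\to0$, since otherwise $F_n(e_n)\to1$ along a subsequence.
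\end{proof}

\section{The largest coordinate of a general Dirichlet vector}\label{sec:dir}

We have $M_n=S_n\tM_n$ with independent factors. Put
\[
\mu_n=EM_n\in[\alpha_{1n},A_n],\qquad\psi_n=\mu_n\log\frac{eA_n}{\mu_n},\qquad\eta_n=E\tM_n=\frac{\mu_n}{T_n},
\]
and
\[
\Delta_n=\sup_x\big|P[T_n\tM_n\le x]-P[M_n\le x]\big| .
\]
The first goal is a bound on $\Delta_n$. It concerns a single row, so we drop the index $n$ until it is proved. The letter $C$ denotes absolute constants.

For $x>0$ write $P_i=P_{\alpha_i}(x)$, $Q_i=1-P_i$ and $F=\prod_iP_i$, and define
\[
\omega_i=\frac{xf_{\alpha_i}(x)}{P_i},\qquad R=\sum_i\omega_i,\qquad R'=\sum_i\omega_i\,|x-\alpha_i-1| .
\]

\begin{lemma}\label{lem:R}
For all shapes and all $x>0$,
\[
R\le A,\qquad\min(A,1)\le C\psi,\qquad F\,(R^2+R')\le C\psi,\qquad xFR^2\le C\psi^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stein}, $\omega_i\le\alpha_i$. By \eqref{eq:basic}, $\psi\ge\mu\ge P[M>1]\ge1-e^{-AJ(1)}$. These give the first two claims. For $x<1$ the other two follow, because then $R'\le A(A+1)$ and $F\le e^{-AJ(1)}$.

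Let $x\ge1$. Put $L_i=-\log P_i$ and $L=\sum L_i$, so that $F=e^{-L}$ and $\Lambda=\sum Q_i\le L$. Markov's inequality gives $\mu/x\ge1-e^{-L}\ge L/(1+L)$, that is,
\begin{equation}\label{eq:xL}
xL\le(1+L)\mu\le(1+L)\psi .
\end{equation}
Let $\delta_i=(x-\alpha_i-1)_+$. By \eqref{eq:decay},
\[
xQ_i\le E[Y_i;Y_i>x]=\alpha_iQ_{\alpha_i+1}(x)\le\alpha_ie^{-\delta_i^2/(2x)} .
\]
Hence $x\Lambda\le A$, and by concavity of the logarithm,
\begin{equation}\label{eq:D}
D:=\sum_iQ_i\delta_i^2\le2x\sum_iQ_i\log\frac{\alpha_i}{xQ_i}\le2x\Lambda\log\frac A{x\Lambda}\le2(1+L)\psi .
\end{equation}
In the last step we use that $y\log(eA/y)$ increases on $(0,A]$ if $x\Lambda\le\mu$, and \eqref{eq:xL} if $x\Lambda>\mu$.

The function $P_x(x)$ is continuous and tends to $1/2$, so it stays away from $0$ and $1$ on $[1,\infty)$. Also, $P_a(x)$ decreases in $a$. We treat two groups of indices.

If $\alpha_i<x$, then $P_i\ge1/C$. Put $v=x+\sqrt x$. By \eqref{eq:stein} and \eqref{eq:mills},
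\[
\frac{xf_{\alpha_i}(x)}{Q_i}=E[Y_i-\alpha_i\mid Y_i>x]\le E[Y_i-\alpha_i\mid Y_i>v]\le v-\alpha_i+\frac v{v-\alpha_i}\le x-\alpha_i+3\sqrt x .
\]
So $\omega_i\le CQ_i(\delta_i+\sqrt x)$, while $|x-\alpha_i-1|\le\delta_i+1$.

If $\alpha_i\ge x$, then $L_i\ge1/C$. By \eqref{eq:stein}, $\omega_i=\alpha_i-x+E[x-Y_i\mid Y_i\le x]\ge\alpha_i-x$. Take $\lambda=x^{-1/2}\le1$. Jensen's inequality and $Ee^{-\lambda Y_i}=(1+\lambda)^{-\alpha_i}$ give
\[
\lambda\big(\omega_i-(\alpha_i-x)\big)\le L_i+\lambda x-\alpha_i\log(1+\lambda)\le L_i+\frac12-\frac\lambda2(\alpha_i-x),
\]
since $\log(1+\lambda)\ge\lambda-\lambda^2/2\ge\lambda/2$. Thus $\omega_i\le\sqrt x\,(2L_i+1)\le C\sqrt x\,L_i$. Also $|x-\alpha_i-1|\le\omega_i+1\le C\sqrt x\,L_i$.

Summing over both groups, and using the Cauchy--Schwarz inequality, \eqref{eq:xL} and \eqref{eq:D}, we get
\[
R^2\le C(xL^2+LD)\le CL(1+L)\psi,\qquad R'\le C(xL^2+xL+D)\le C(1+L)^2\psi .
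\]
By \eqref{eq:xL} again, $xR^2\le C(1+L)^2\psi^2$. Multiplying by $F=e^{-L}$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:compare}
There is an absolute constant $C$ such that, for all $k_n$, all shapes and all $\beta_n\ge0$,
\[
\Delta_n\le C\,\frac{\psi_n}{T_n}\le C\eta_n\log\frac e{\eta_n}.
\]
\end{theorem}

\begin{proof}
The second inequality holds because $A\le T$. For the first, we may assume $\alpha_1\le T/3$, since $\psi\ge\alpha_1$. For $x\ge T$ the two probabilities differ by $P[M>x]\le\mu/T$. So fix $0<x<T$ and put
\[
g(s)=P[\tM\le x/s].
\]
Then $Eg(S)=P[M\le x]=F$ and $g(T)=P[T\tM\le x]$. We shall bound $Eg(S)-g(T)$ by expressing the derivatives of $g$ through the independent variables.

Let $T_i=T-\alpha_i$, $S_i=S-Y_i$, $M_i=\max_{j\ne i}Y_j$ (with $\max\emptyset=0$) and $B_i=\{M_i\le x\}$. The variable $x/X_i$ has density
\[
r_i(s)=\frac{\Gamma(T)}{\Gamma(\alpha_i)\Gamma(T_i)}\,x^{\alpha_i}s^{-T}(s-x)^{T_i-1},\qquad s>x,
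\]
and $r_i(s)=0$ for $s\le x$. The ratio $M_i/S_i$ is independent of $(Y_i,S_i)$. So for $s>x$,
\[
h_i(s):=P\Big[\frac{M_i}{S_i}\le\frac x{s-x}\Big]=P\Big[\max_{j\ne i}X_j\le\frac xs\Bigm|X_i=\frac xs\Big]=P[B_i\mid S_i=s-x].
\]
Put $h_i=1$ on $(0,x]$. The function $h_i$ is non-increasing and equals $1$ on $(0,2x]$. It is locally absolutely continuous, because $\alpha_j<T_i$ and so each $Y_j/S_i$, $j\ne i$, has a density. Splitting according to which coordinate is largest, we get
\[
-g'(s)=\sum_ir_i(s)h_i(s).
\]
With $\phi_i=xf_{\alpha_i}(x)$, direct calculation gives
\begin{equation}\label{eq:key}
sf_T(s)\,r_i(s)=\phi_i\,f_{T_i}(s-x),\qquad s>x .
\end{equation}
Note also that $\phi_iP[B_i]=\omega_iF$ and $\phi_i\sqrt{P[B_i]}\le\omega_i\sqrt F$.

\emph{The case $T<6$.} We have $Eg(S)-g(T)=\int_T^\infty g'Q_T\,ds-\int_0^Tg'P_T\,ds$. The ratio $Q_T(s)/(sf_T(s))$ equals $\int_1^\infty v^{T-1}e^{-s(v-1)}dv$, so it decreases in $s$. The ratio $P_T(s)/(sf_T(s))$ is the same integral over $(0,1)$, so it increases in $s$. At $s=T$ both are at most $1/(Tf_T(T))\le C/T$. By \eqref{eq:key} and Lemma~\ref{lem:R},
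\[
|Eg(S)-g(T)|\le\frac CT\,E[S|g'(S)|]=\frac CT\,FR\le\frac{CA}T\le\frac{C\psi}T,
\]
where the last step uses $A<6$.

\emph{The case $T\ge6$.} Now $T_i\ge4$, so $r_i$ is continuously differentiable and $g'$ is locally absolutely continuous. Since $ES=T$, Taylor's formula gives
\[
|Eg(S)-g(T)|\le\int_0^\infty|g''(s)|K(s)\,ds,
\]
where $K(s)=E(S-s)_+$ for $s\ge T$ and $K(s)=E(s-S)_+$ for $s\le T$. The ratio $K(s)/(s^2f_T(s))$ is the integral of $|v-1|v^{T-1}e^{-s(v-1)}$ over $v>1$ if $s\ge T$, and over $0<v<1$ if $s\le T$. It is therefore largest at $s=T$, where it equals $1/T$ by \eqref{eq:stein}. As $h_i$ is monotone,
\begin{equation}\label{eq:second}
T\,|Eg(S)-g(T)|\le\sum_iE\big[S^2|r_i'(S)|h_i(S)\big]+\sum_iE\big[S^2r_i(S)\,(-h_i'(S))\big].
\end{equation}

Let $\xi_i=(T_i-1)/S_i-1$. Then $E\xi_i^2=1/(T_i-2)\le3/T$. Since
\[
\frac{sr_i'(s)}{r_i(s)}=x-\alpha_i-1+x\Big(\frac{T_i-1}{s-x}-1\Big),
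\]
identity \eqref{eq:key} shows that the $i$-th term of the first sum in \eqref{eq:second} is
\[
\phi_i\,E\big[\,|x-\alpha_i-1+x\xi_i|\,;B_i\big].
\]
By \eqref{eq:key} and integration by parts, the $i$-th term of the second sum is
\[
\phi_i\int_x^\infty\big(sf_{T_i}(s-x)\big)'h_i(s)\,ds=\phi_i\,E[\,T_i-S_i+x\xi_i\,;B_i].
\]
By independence and \eqref{eq:stein}, $E[T_i-S_i;B_i]=P[B_i]\sum_{j\ne i}\omega_j\le P[B_i]R$. By the Cauchy--Schwarz inequality, $E[|\xi_i|;B_i]\le\sqrt{3P[B_i]/T}$. Altogether,
\[
T\,|Eg(S)-g(T)|\le F\,(R^2+R')+2\sqrt{3x/T}\,\sqrt{xFR^2}.
\]
Since $x<T$, Lemma~\ref{lem:R} bounds this by $C\psi$.
\end{proof}

Thus $\tM_n$ and $M_n$ have the same linear and power limits whenever $\eta_n\to0$. This condition is easy to check, because
\begin{equation}\label{eq:eta}
\eta_n^2\le E\tM_n^2\le\sum_iEX_{in}^2=\sum_i\frac{\alpha_{in}(\alpha_{in}+1)}{T_n(T_n+1)}\le\frac{A_n}{T_n}\cdot\frac{\alpha_{1n}+1}{T_n+1}.
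\end{equation}

The next result shows that the bound has the right order in the Gumbel case of \citet{bdm}.

\begin{proposition}\label{prop:sharp}
Take $n$ equal shapes $\alpha_n$ with $n\alpha_n\to\infty$, any $\beta_n\ge0$, and $b_n$ as in \eqref{eq:iid}. Then
\[
\Delta_n\asymp\frac{\psi_n}{T_n}\asymp\frac{(b_n-\alpha_n)^2}{T_n}.
\]
\end{proposition}

\begin{proof}
We omit the index $n$. Put $\gamma=b-\alpha$, $z=\gamma/\sqrt b$ and $\sigma^2=\gamma^2/T$. We know that $z\to\infty$, $\gamma\to\infty$ and $nQ_\alpha(b)\to1$. By Theorem~\ref{thm:compare}, it suffices to prove $\psi=O(\gamma^2)$ and $\sigma^2=O(\Delta)$.

By \eqref{eq:decay}, $bP[M>b]\le\mu\le b+nQ_\alpha(b)\,b/\gamma$, so $\mu\asymp b$. Use the equation for $b$, the bound $\Gamma(\alpha+1)\le C\sqrt{\alpha+1}\,(\alpha/e)^\alpha$, and $\log(\alpha/b)\le-\gamma/b$. This gives
\[
\frac Ab=\frac{\Gamma(\alpha+1)\,\gamma\,e^b}{b^{\alpha+1}}\le Cz\,e^{\gamma+\alpha\log(\alpha/b)}\le Cz\,e^{z^2}.
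\]
Hence $\psi=O(bz^2)=O(\gamma^2)$.

Next, $bQ_\alpha(b)\le\alpha Q_{\alpha+1}(b)\le\alpha e^{-(\gamma-1)^2/(2b)}$. So $b/A=O(e^{-z^2/3})$, and $\sigma^2\le z^2b/A\to0$. Put $V=\gamma\log(M/b)$ and $\widetilde V=\gamma\log(T\tM/b)$. By \eqref{eq:iid}, $V\convd G$. Let $\xi$ be a copy of $\gamma\log(S/T)$, independent of everything else. Then $\widetilde V+\xi$ has the law of $V$. Adding an independent variable does not increase the Kolmogorov distance, so the distance between $V+\xi$ and $V$ is at most $\Delta$.

The cumulants of $\log S$ are the derivatives of $\log\Gamma$ at $T$. They give $E\xi=O(\gamma/T)=o(\sigma^2)$, $E\xi^2\sim\sigma^2$ and $E\xi^4=O(\sigma^4)$. Choose a smooth, compactly supported $\varphi$ with $\int\varphi''dG\ne0$. By Taylor's formula,
\[
\Delta\int|\varphi'|\ge|E\varphi(V+\xi)-E\varphi(V)|=\frac{\sigma^2}2\Big(\Big|\int\varphi''dG\Big|+o(1)\Big).\qedhere
\]
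\end{proof}

For example, if $\alpha_n=1$ and $\beta_n=0$, then $\tM_n$ is the largest uniform spacing and $\Delta_n\asymp(\log n)^2/n$.

It remains to treat the cases in which $\eta_n$ does not tend to $0$. Four further families appear.
\begin{itemize}
\item[(D1)] The Bernoulli$(p)$ laws with $0<p<1$.
\item[(D2)] The laws $H_{\mathbf a,\theta,\beta}$ on $[0,1]$ with moments
\[
\frac{\Gamma(T)}{\Gamma(T+j)}\int x^j\,dF_{\mathbf a,\theta}(x),\qquad j\ge1.
\]
Here $(\mathbf a,\theta)$ is as in (G1), $\beta\ge0$, $T=\theta+\sum a_i+\beta$, and $a_1<T$.
\item[(D3)] The laws of $\max_{i\le k}(N_i-m_i)$, where $(N_i)$ is centred Gaussian with $\operatorname{Cov}(N_i,N_j)=\delta_{ij}-\rho$. Here $0<\rho<1$, $1\le k\le1/\rho$ and $0=m_1\le\dots\le m_k<\infty$.
\item[(D4)] The laws of $-Y$, where $Y$ is Gamma$(r,1)$ and $r>0$.
\end{itemize}
The power limit in part (a) below, and part (b), extend Theorems 3.2 and 3.1 of \citet{bdm}. We use their method of moments for both.

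\begin{theorem}\label{thm:dircases}
Assume $A_n/T_n\to p>0$.
\begin{itemize}
\item[\textup{(a)}] If $T_n\to0$, then $\tM_n$ converges to the Bernoulli$(p)$ law. Also, $\tM_n^{A_n}$ converges to the mixture of $\delta_1$ and the uniform law with weights $p$ and $1-p$.
\item[\textup{(b)}] Let the hypotheses of Theorem~\ref{thm:finite} hold, let $\beta_n\to\beta$, and put $T=A+\beta$. If $a_1<T$, then $\tM_n\convd H_{\mathbf a,\theta,\beta}$, which is non-degenerate and has no mass at $0$. If $a_1=T$, then $\tM_n\to1$ in probability.
\item[\textup{(c)}] Let $T_n\to\infty$, $\alpha_{1n}/T_n\to\rho\in(0,1)$ and $m_{in}\to m_i\in[0,\infty]$ for each $i$. Then $(T_n\tM_n-\alpha_{1n})/\sqrt{\alpha_{1n}}$ converges to the law in \textup{(D3)} with $k=\#\{i:m_i<\infty\}$.
\item[\textup{(d)}] If $T_n\to\infty$ and $\alpha_{1n}/T_n\to1$, then the Kolmogorov distance between $T_n(1-\tM_n)$ and Gamma$(T_n-\alpha_{1n},1)$ tends to $0$.
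\end{itemize}
Moreover, if $T_n$ is bounded and $\tM_n\to1$ in probability, then no subsequence of $\tM_n$ has a linear or power limit.
\end{theorem}

\begin{proof}
We shall use
\begin{equation}\label{eq:gini}
E[X_{in}(1-X_{in})]=\frac{\alpha_{in}(T_n-\alpha_{in})}{T_n(T_n+1)}.
\end{equation}

(a) Let $\Sigma_n=\sum_iX_{in}$. Both $\Sigma_n(1-\Sigma_n)$ and $\Sigma_n-\tM_n$ are non-negative and at most $\Sigma_n(1-\tM_n)\le\sum_iX_{in}(1-X_{in})$. By \eqref{eq:gini}, the last sum has mean at most $T_n$. Since $E\Sigma_n\to p$, the Bernoulli limit follows.

For each $j\ge1$, $ES_n^{jA_n}=\Gamma(T_n+jA_n)/\Gamma(T_n)\to1/(1+jp)$. As $M_n\le S_n$, the moments converge in Theorem~\ref{thm:zero}. Hence
\[
E\tM_n^{jA_n}=\frac{EM_n^{jA_n}}{ES_n^{jA_n}}\to\frac{1+jp}{1+j}=p+\frac{1-p}{1+j},
\]
and moments determine a law on $[0,1]$.

(b) In the same way, Theorem~\ref{thm:finite} shows that $E\tM_n^j=EM_n^j/ES_n^j$ converges to the $j$-th moment in (D2). So $\tM_n$ converges to a law $H$, and $F_{\mathbf a,\theta}$ is the law of the product of independent $H$ and Gamma$(T,1)$ variables. In particular $H$ has no mass at $0$.

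If $a_1=T$, then $EX_{1n}\to1$, so $H=\delta_1$. Conversely, let $H=\delta_c$ with $0<c\le1$. By \eqref{eq:basic},
\[
Q_T(x/c)=1-F_{\mathbf a,\theta}(x)\ge1-e^{-AJ(x)}\sim Ae^{-x}/x\qquad(x\to\infty).
\]
This forces $c=1$, and then \eqref{eq:eta} gives $a_1=T$.

(c) If $m_i<\infty$ then $\alpha_{in}\sim\rho T_n$, so $k\le1/\rho$. For each $K$, Chebyshev's inequality gives
\[
P\Big[\max_{i>k}Y_{in}>v_n(-K)\Big]\le\frac{A_n}{\alpha_{1n}(m_{k+1,n}-K)^2}\to0 .
\]
So, with probability tending to $1$, the maximum is attained at some $i\le k$. For such $i$,
\[
\frac{T_nX_{in}-\alpha_{1n}}{\sqrt{\alpha_{1n}}}=\frac{T_n}{S_n}\Big(\frac{Y_{in}-\alpha_{in}}{\sqrt{\alpha_{1n}}}-\frac{\alpha_{in}}{\sqrt{\alpha_{1n}T_n}}\cdot\frac{S_n-T_n}{\sqrt{T_n}}\Big)-m_{in}.
\]
By the central limit theorem these converge jointly to $W_i-\sqrt\rho\,W_0-m_i$. Here $W_0,\dots,W_k$ are jointly Gaussian and standard, $W_1,\dots,W_k$ are independent, and $\operatorname{Cov}(W_i,W_0)=\sqrt\rho$ for $i\ge1$. The covariances of $W_i-\sqrt\rho\,W_0$ are $\delta_{ij}-\rho$.

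(d) Here $P[\tM_n\ne X_{1n}]\le P[X_{1n}\le1/2]\to0$. If $T_n=\alpha_{1n}$ the distance is $0$. Otherwise, apply Theorem~\ref{thm:compare} to $1-X_{1n}$, which is Dirichlet$(T_n-\alpha_{1n};\alpha_{1n})$. The resulting bound is $C(T_n-\alpha_{1n})/T_n\to0$.

For the last assertion, rows with $\alpha_{1n}=T_n$ have $\tM_n=1$ and can be ignored. In the other rows put $W_n=1-\tM_n>0$. At most one coordinate exceeds $1/2$. So on $(0,1/2)$ the density of $W_n$ is
\[
\sum_i\frac{\Gamma(T_n)\,w^{T_n-\alpha_{in}-1}(1-w)^{\alpha_{in}-1}}{\Gamma(\alpha_{in})\Gamma(T_n-\alpha_{in})}\le\frac{C'}w\sum_iE[X_{in}(1-X_{in})]\le\frac{C'}w\,E[1-\tM_n^2].
\]
We used \eqref{eq:gini} and $\Gamma(a+1)=a\Gamma(a)$, and $C'$ depends only on $\sup T_n$. Hence
\[
\sup_{y>0}P[y\le W_n\le2y]\le C'E[1-\tM_n^2]+P[W_n\ge1/4]\to0.
\]
Lemma~\ref{lem:spread} excludes linear limits, and \eqref{eq:delta} then excludes power limits.
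\end{proof}

\citet{bdm} remark that $\tM_n$ has no linear limit when $n\alpha_n\to0$. Part (a) gives an exception, when $n\alpha_n/\beta_n$ has a finite positive limit.

\begin{theorem}\label{thm:dirmain}
Over all choices of $k_n$, $\alpha_{in}$ and $\beta_n$, and up to type:
\begin{itemize}
\item[\textup{(a)}] the linear limits of $\tM_n$ are exactly the laws in \textup{(G1)--(G3)} and \textup{(D1)--(D4)};
\item[\textup{(b)}] the power limits of $\tM_n$ are exactly those of Corollary~\ref{cor:power}, the laws in \textup{(D2)}, the laws of $e^V$ where $V$ has a law in \textup{(D3)} or \textup{(D4)}, and the mixtures in Theorem~\ref{thm:dircases}\textup{(a)} with $0<p<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Pass to a subsequence along which $A_n/T_n\to p$ and $\alpha_{1n}/T_n\to\rho$, and along which $T_n$, $r_n=T_n-\alpha_{1n}$ and all $\alpha_{in}$ and $m_{in}$ converge in $[0,\infty]$.

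Suppose that $p=0$, or that $T_n\to\infty$ and $\rho=0$. Then $\eta_n\to0$ by \eqref{eq:eta}. By Theorem~\ref{thm:compare}, the limits are those of Theorem~\ref{thm:main} and Corollary~\ref{cor:power}.

Otherwise one of the four cases of Theorem~\ref{thm:dircases} holds. In case (a) with $p=1$, and in case (b) with $a_1=T$, there is no limit of either kind. In the rest of (a) and (b), convergence of types, applied to $\tM_n$ and to $\log\tM_n$, gives the listed laws. In cases (c) and (d), $\tM_n\to\rho>0$ in probability, so by \eqref{eq:delta} only linear limits need to be found. Case (c) gives (D3). In case (d) the linear limits are those of $-\mathrm{Gamma}(r_n,1)$. If $r_n\to\infty$, the limit is normal, which is in (G2). If $r_n\to r\in(0,\infty)$, it is in (D4). If $r_n\to0$, there is none, by Theorem~\ref{thm:zero}.

Every listed law occurs. For the limits inherited from $M_n$, take $\beta_n=nA_n$. For (D1) and the mixtures, take one shape $p/n$ and $\beta_n=(1-p)/n$. For (D2), take the array used for (G1) and $\beta_n=\beta$. For (D3), take the shapes $n-m_i\sqrt n$, $i\le k$, and $\beta_n=n/\rho-A_n\ge0$. For (D4), take one shape $n$ and $\beta_n=r$.
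\end{proof}

Finally, the Gumbel criterion is the same in the two models and does not involve $\beta_n$.

\begin{corollary}\label{cor:dirgumbel}
For any $\beta_n\ge0$, the law $G$ is a linear limit of $\tM_n$ if and only if \eqref{eq:gumbel} holds. In that case $\tau_n(T_n\tM_n-b_n)\convd G$.
\end{corollary}

\begin{proof}
Assume \eqref{eq:gumbel}. By \eqref{eq:mills}, $\Lambda_n(b_n)\to1$, and by Chebyshev's inequality, $\Lambda_n(b_n)\le A_n/(b_n-\alpha_{1n})^2$. Hence $A_n/b_n\to\infty$. So $T_n\to\infty$ and $\alpha_{1n}/T_n\to0$, which gives $\eta_n\to0$ by \eqref{eq:eta}. Theorem~\ref{thm:compare} and Corollary~\ref{cor:gumbel} give the convergence.

Conversely, suppose that $G$ is a linear limit of $\tM_n$. The laws in (D1), (D2) and (D4) are bounded above. Those in (D3), and the normal law, have Gaussian upper tails. So $G$ is of none of these types. By the proof of Theorem~\ref{thm:dirmain}, every subsequence then has a further subsequence along which $\eta_n\to0$. Thus $\Delta_n\to0$, so $G$ is a linear limit of $M_n$, and Corollary~\ref{cor:gumbel} gives \eqref{eq:gumbel}.
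\end{proof}

\end{document}
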